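# A Strong Pontryagin Principle for Boundary Control of the Parabolic Signorini Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear parabolic equation whose boundary carries both a Signorini condition and the control. The control sets are bounded and may be nonconvex. Interior state constraints are allowed under a calmness assumption. We prove a qualified Pontryagin principle in which one multiplier satisfies both sign conditions on the biactive set, and we show that it is equivalent to first order optimality. This is done in two cases. In the first, the control cost has a sharp minimum (relay controls, fuel costs), the data are homogeneous or analytic, and the state satisfies a non-flatness condition. For homogeneous data it suffices that the state vanish identically at only countably many times. In the second, the control sets are intervals and the cost is differentiable, with suitable slopes at the end points. No regularity of the optimal control or of the contact set is assumed. The first case rests on unique continuation, and its analogue for the interior obstacle problem is false.

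**Keywords:** Variational Inequalities, Boundary Control, Pontryagin Principle, Strong Stationarity, Unique Continuation

**AMS subject classification.** 49K20, 49J40, 35K85, 35R35

## 1. Introduction

This paper deals with Pontryagin's principle for a variational inequality which is posed on the boundary and controlled from the boundary:

$$\partial_t y+Ay+f(x,t,y)=0\quad\text{in }Q=\Omega\times]0,T[,\tag{1.1a}$$

$$\partial_A y+\partial\varphi(y)\ni u\quad\text{on }\Sigma=\Gamma\times]0,T[,\tag{1.1b}$$

$$y(0)=y_o\quad\text{in }\Omega.\tag{1.1c}$$

Here $A$ is a second order elliptic operator, $\partial_A$ is its outer conormal derivative, and $\varphi$ is the indicator function of $\mathbb R^+$. With a slackness variable $\xi$, condition (1.1b) reads

$$\partial_Ay=u+\xi,\qquad y\ge0,\quad \xi\ge0,\quad y\xi=0\quad\text{on }\Sigma.\tag{1.2}$$

The constraints are

$$u\in U_{ad}=\{u\in L^\infty(\Sigma)\mid u(x,t)\in K_U(x,t)\text{ a.e.}\},\qquad \Phi(y)\in\mathcal C,\tag{1.3}$$

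and problem $(\mathcal P)$ is to minimize, subject to (1.1) and (1.3),

$$J(y,u)=\int_QF(x,t,y)+\int_\Omega L(x,y(T))+\int_\Sigma G(x,t,u).$$

Bergounioux and Zidani [4] treated the interior obstacle problem by regarding $\xi$ as a second control, and they ended by proposing the boundary case. Their system contains a pointwise minimum condition, the relation $q\xi=0$ for the adjoint state $q$, and two sign conditions, $q+\lambda y\ge0$ and $\mu\le0$. It is not qualified, however. In their notation, $(\nu,\lambda,\mu,\theta,q)=(0,1,-\xi,0,0)$ solves it at every feasible point. The question is therefore whether both signs survive when the multiplier $\nu$ of the cost equals $1$. With the sign of $\mu$ required on the biactive set, this property is called strong stationarity.

Regularization gives qualified systems without these two signs [3, 6]. Mignot [18] and Mignot and Puel [19] obtained both signs when the control can be varied freely. Christof [9] did so for evolution inequalities, and Neitzel and Wachsmuth [20] for the elliptic problem with state constraints. For the elliptic obstacle problem with box constraints, Wachsmuth [23] proved strong stationarity under a sign condition on the bounds and gave counterexamples without it. Directional differentiability in the parabolic case is known from [16, 9, 5]. We know of no earlier strong stationarity theorem for (1.1) which covers discrete control sets or an $L^1$ cost.

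We prove such a theorem for calm problems (Theorem 4.1), and show that the resulting system is also sufficient for first order optimality (Theorem 4.2). The model case is the following. Suppose that $f(\cdot,0)=0$, that $0\in K_U$, and that $G(\cdot,u)\ge G(\cdot,0)+\alpha|u|$ on $K_U$ with $\alpha>0$. Then both signs hold, unless the optimal state vanishes identically in $\Omega$ at uncountably many times. The exception cannot be removed. We also treat differentiable costs under a condition on the bounds similar to that of [23].

The proof has three parts. A fixed point argument first gives an adjoint state which satisfies the minimum condition and is nonnegative on the contact set. Next, we show that the part of $\mu$ with the wrong sign is carried by points near which $q$ is uniformly small. There the minimum condition forces the optimal control to take its cheapest value, so the state locally solves a homogeneous Signorini problem. Finally, unique continuation shows that the biactive points of such a solution have codimension two in space-time, which is too small to carry $\mu$.

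Several tools come from earlier work. Diffuse perturbations are used as in [4, 8, 22], pointwise convexity of the solution map as in [9], and half time derivatives as in [16]. The combination of multipliers of different branches goes back to [14, 15], and [14] uses a topological argument in finite dimensions. The sources of the free boundary analysis are given in Section 3.2.

## 2. Assumptions

The domain $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and connected, with a $C^3$ boundary $\Gamma$. We write $X=(x,t)$ and denote by $\sigma$ the surface measure on $\Sigma$.

**(A1)** $Ay=-\operatorname{div}(a(x)\nabla y)$, where $a$ is symmetric, uniformly elliptic and of class $C^2(\overline\Omega)$.

**(A2)** $f$ and $f'_y$ are continuous on $\overline Q\times\mathbb R$, and $0\le f'_y\le C$.

**(A3)** $y_o$ is Lipschitz on $\overline\Omega$, and $y_o\ge0$ on $\Gamma$.

**(A4)** $K_U$ is a measurable multifunction with nonempty closed values in a fixed compact interval $I$. The function $G$ is a bounded Carathéodory function on $\Sigma\times I$.

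**(A5)** $F$ and $L$ are measurable, and of class $C^1$ in $y$. The functions $F(\cdot,0)$ and $L(\cdot,0)$ are integrable, and $F'_y$, $L'_y$ are bounded for bounded $y$.

**(A6)** $\mathcal D\subset\Omega\times[0,T]$ is compact, $\Phi:C(\mathcal D)\to C(\mathcal D)$ is $C^1$, and $\mathcal C\subset C(\mathcal D)$ is closed and convex.

A solution $(\bar y,\bar u)$ of $(\mathcal P)$ is *calm* if, for some $r\ge0$, it minimizes $J(y,u)+r\operatorname{dist}(\Phi(y),\mathcal C)$ subject to (1.1) and $u\in U_{ad}$.

*Remark 2.1.* This is the type of qualification used in [6]. It is automatic without state constraints. It also holds with $\mathcal C$ replaced by $\{\operatorname{dist}(\cdot,\mathcal C)\le\gamma\}$, for almost every $\gamma$ for which the problem is feasible. Indeed, the optimal value is a bounded monotone function of $\gamma$, hence differentiable almost everywhere.

We use the parabolic distance $\|X-X'\|=|x-x'|+|t-t'|^{1/2}$, for which $\Sigma$ has dimension $n+1$. A set is *small* if it is a countable union of sets of finite $n$-dimensional Hausdorff measure for this distance.

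We shall assume one of the following two hypotheses at the pair $(\bar y,\bar u)$.

**(H1)** There are $u_o\in U_{ad}$ and $\alpha>0$ with the following properties.

(i) $G(X,u)\ge G(X,u_o(X))+\alpha|u-u_o(X)|$ for a.e. $X$ and all $u\in K_U(X)$.

(ii) $\Sigma$ is covered by countably many relatively open sets $\mathcal U_i\subset\overline\Omega\times]0,T[$, each of which carries a $C^2$ solution $\psi_i$ of (1.1a) with $\psi_i=0$ and $\partial_A\psi_i=u_o$ on $\mathcal U_i\cap\Sigma$.

(iii) The set of flat points is small. Here $(x_0,t_0)\in\Sigma$ is *flat* if it lies in some $\mathcal U_i$ and $\bar y(\cdot,t_0)=\psi_i(\cdot,t_0)$ in a neighborhood of $x_0$ in $\overline\Omega$.

**(H2)** $K_U(X)=[u_a(X),u_b(X)]$, the function $G(X,\cdot)$ is $C^1$, and for some $\alpha>0$,

$$G'_u(X,u_a(X))\le0,\qquad G'_u(X,u_b(X))\ge\alpha\qquad\text{a.e. on }\Sigma.$$

*Remark 2.2.* Condition (ii) holds by the Cauchy–Kovalevskaya theorem if $\Gamma$, $a$, $f$ and $u_o$ are analytic near $\Sigma$.

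In the *homogeneous case* $u_o=0$, $f(\cdot,0)=0$, it holds with $\psi_i=0$ and needs no analyticity. Moreover, a solution of $|\partial_ty+Ay|\le C|y|$ which vanishes on an open set at time $t_0$ vanishes in all of $\Omega$ at that time [1, 12]. The flat set is then $\Gamma\times\{t\mid\bar y(t)\equiv0\}$. Hence (iii) holds if this set of times is countable, or more generally has finite $\frac12$-dimensional Hausdorff measure.

We recall the linear theory that we need [8, 17, 22]. Let $0\le c\in L^\infty(Q)$ and $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$.

**(L1)** For bounded $g,h$ and a Lipschitz initial value, the problem

$$\partial_tz+Az+cz=g\ \text{ in }Q,\qquad\partial_Az=h\ \text{ on }\Sigma\tag{2.1}$$

has a unique solution in $W(0,T)$. It is Hölder continuous on $\overline Q$, with bounds depending only on those of the data. Existence, uniqueness and comparison persist if one adds, on the left, Lipschitz nondecreasing functions of $z$ which are bounded at $z=0$.

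We write $\mathcal Nh$ for the solution with $c=0$, $g=0$ and $z(0)=0$. Thus $\mathcal N$ maps weak* convergent sequences to uniformly convergent ones.

**(L2)** For $\zeta\in\mathcal M(\overline Q)$ there is a unique $q$, belonging to $L^s(0,T;W^{1,s}(\Omega))$ for $s<\frac{n+2}{n+1}$, such that

$$\int_Qqg+\int_\Sigma qh=\langle\zeta,z\rangle\tag{2.2}$$

for all solutions of (2.1) with $z(0)=0$. Its norm is at most $C\|\zeta\|$. At a fixed distance from the support of $\zeta$, it is a weak solution of the homogeneous backward Neumann problem and is bounded by $C\|\zeta\|$.

**(L3)** If $z$ solves (2.1), then $z^+$ is a weak subsolution with data $g1_{\{z>0\}}$ and $h1_{\{z>0\}}$ (Kato's inequality). The local $L^1$–$L^\infty$ estimate for subsolutions and the weak Harnack inequality for supersolutions hold up to a Neumann boundary, by reflection.

## 3. Existence and Regularity for the Signorini Problem

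### 3.1. The state equation

Let $d\in C^2(\overline\Omega)$ solve $Ad=1$, with $d=0$ on $\Gamma$. By Hopf's lemma, $d$ is comparable to the distance to $\Gamma$.

**Theorem 3.1.** *Assume (A1)–(A3). For $u\in L^\infty(\Sigma)$, problem (1.1) has a unique solution $y=S(u)\in W(0,T)\cap C(\overline Q)$ with $\xi\in L^\infty(\Sigma)$, and $\xi\le C+\|u\|_\infty$. For two controls,*

$$\|y-y'\|_\infty\le2\|\mathcal N(u-u')\|_\infty,\qquad\|\xi-\xi'\|_{L^1(\Sigma)}\le\|u-u'\|_{L^1(\Sigma)}.\tag{3.1}$$

*The map $S$ is order preserving. It is pointwise convex if $f$ is affine in $y$.*

*Proof.* For large $K$, the function $\underline y=-Kd$ is a subsolution of (1.1a), and $\underline y\le y_o$. Let $\gamma\ge\|u\|_\infty+\|\partial_A\underline y\|_\infty$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $\mathbb R^-$ and to $0$ on $[1,\infty[$. Solve (1.1a), (1.1c) with

$$\partial_Ay_\varepsilon=u+\xi_\varepsilon,\qquad\xi_\varepsilon=\gamma\vartheta(y_\varepsilon/\varepsilon).$$

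Comparison gives $y_\varepsilon\ge\underline y$. Hence $y_\varepsilon\ge0$ and $y_\varepsilon\xi_\varepsilon\le\gamma\varepsilon$ on $\Sigma$. By (L1), along a subsequence $y_\varepsilon$ converges uniformly and $\xi_\varepsilon$ converges weakly*, and the limit is a solution.

For two solutions put $m=\|\mathcal N(u-u')\|_\infty$ and $v=y-y'-\mathcal N(u-u')-m$. Where $v>0$ we have $y>y'$, hence $f(\cdot,y)\ge f(\cdot,y')$ and $\xi\le\xi'$. Testing with $v^+$ gives $v\le0$. This proves the first estimate and uniqueness. The same test shows that an additional bounded source $g$ in (1.1a) changes $y$ by at most $T\|g\|_\infty$.

For the second estimate, use the same $\gamma$ for both controls. Kato's inequality with the test function $1$ gives $\|\xi_\varepsilon-\xi'_\varepsilon\|_1\le\|u-u'\|_1$, and we pass to the limit.

Finally, let $\hat y$ solve (1.1a), (1.1c) with $\hat y\ge0$ and $\partial_A\hat y\ge u$ on $\Sigma$. Testing with $(y-\hat y)^+$ gives $y\le\hat y$. This implies the last two assertions. ∎

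### 3.2. Degenerate contact points

Put $Q_r^-(X_0)=(\overline\Omega\cap B_r(x_0))\times]t_0-r^2,t_0]$. We say that $\{\xi>0\}$ has *density zero* at $X_0$ if

$$\sigma(\{\xi>0\}\cap Q_r^-(X_0))=o(r^{n+1})\quad\text{as }r\to0.$$

**Theorem 3.2.** *Assume (A1), and let $\mathcal U\subset\overline\Omega\times]0,T[$ be relatively open. Let $v$ be a continuous weak solution in $\mathcal U$ of $\partial_tv+Av+\hat cv=0$, with*

$$\partial_Av=\xi,\qquad v\ge0,\quad\xi\ge0,\quad v\xi=0\quad\text{on }\mathcal U\cap\Sigma,$$

*where $\hat c$ and $\xi$ are bounded. Let $\mathcal S$ be the set of $X_0\in\mathcal U\cap\Sigma$ such that*

*(a) $v(X_0)=0$;*

*(b) $\{\xi>0\}$ has density zero at $X_0$;*

*(c) $v(\cdot,t_0)$ does not vanish identically in any neighborhood of $x_0$ in $\overline\Omega$.*

*Then $\mathcal S$ is small.*

The proof follows the scheme of Garofalo and Petrosyan [13] and of Danielli, Garofalo, Petrosyan and To [10]: a frequency function [21], then a formula of Monneau type. Variable coefficients are studied in [2], and the corresponding singular set in [24]. Our treatment of the eikonal error is modeled on [11, 12]. We give all the details, because we need a version with a merely bounded $\hat c$ and no assumption on the order of vanishing.

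*Proof. Step 1: Flattening and regularity.* The statement is local. We use $C^2$ coordinates in which $\Omega=\{x_n>0\}$ and the $x_n$-lines leave $\Gamma$ in the conormal direction. With a new symmetric $C^1$ matrix, still called $a$,

$$|\partial_tv-\operatorname{div}(a\nabla v)|\le C(|v|+|\nabla v|),\qquad a_{in}=0\ \text{ on }\{x_n=0\}\text{ for }i<n.$$

The function $\xi$ is only multiplied by a positive factor. For strictly nested half cylinders $K'\subset K$ we have

$$\|v\|_{W^{2,1,2}(K')}+\sup_t\|v(t)\|_{H^1(K'_t)}\le C\|v\|_{L^2(K)},\tag{3.2}$$

where $K'_t$ is the time section, and $W^{2,1,2}$ controls $D^2v$ and $\partial_tv$ in $L^2$.

To see this, multiply $v$ by a nonnegative cutoff with zero normal derivative. The product satisfies the same boundary conditions, and its right-hand side is controlled in $L^2$ by Caccioppoli's inequality. The regularity theorem for gradient flows [7, Theorem 3.6] gives the bounds on $\partial_tv$ and on the $H^1$ norm. Tangential differences satisfy $\delta\xi\,\delta v\le0$, so they give the tangential second derivatives. The equation gives $\partial_n^2v$. The same estimate holds uniformly for the parabolic blow-ups of $v$.

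*Step 2: The frequency is bounded.* Let $X_0\in\mathcal S$. After a translation and a block diagonal linear change of variables, $X_0=0$ and $a(0)$ is the identity. Put $V(x,\tau)=\chi(x)v(x,-\tau)$, where $\chi\ge0$ is radial, equals $1$ on $B_{r_0}$ and is supported in $B_{2r_0}$. Then

$$\partial_\tau V+\operatorname{div}(a\nabla V)=g,$$

where $|g|\le C(|V|+|\nabla V|)$ in $B_{r_0}$, and $\|g(\tau)\|_{L^2}+\|V(\tau)\|_{H^1}\le C$. Define

$$\mathcal G=\tau^{-n/2}e^{-|x|^2/4\tau},\qquad\langle\phi\rangle=\int_{x_n>0}\phi\,\mathcal G\,dx,\qquad b=\frac{ax}{2\tau},\qquad Z=\partial_\tau+b\cdot\nabla,$$

$$k=\frac{|x|^2-ax\cdot x}{4\tau^2},\qquad e=\frac{\operatorname{div}(ax)-n}{2\tau}.$$

The field $b$ is tangent to $\{x_n=0\}$, so $\langle\phi\rangle'=\langle Z\phi+(k+e)\phi\rangle$. Moreover,

$$|k|+|x||\nabla k|+\tau|Zk|\le C|x|^3\tau^{-2},\qquad|e|\le C|x|\tau^{-1}.$$

Set $P=ZV-g+\frac12kV$. Green's formula gives

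$$\langle a\nabla V\cdot\nabla\phi\rangle=\langle(P-\tfrac12kV)\phi\rangle\tag{3.3}$$

whenever $\xi\phi=0$ on the boundary. This applies to $\phi=V$ and $\phi=kV$. It applies to $\phi=b\cdot\nabla V$ as well, because the trace of $V$ is in $H^1$ and its tangential gradient vanishes a.e. on $\{V=0\}$.

We may also use (3.3) with $\phi=\partial_\tau V$ when differentiating the energy. Indeed, convexity and the relations $\xi(\tau)V(\tau+s)\ge0=\xi(\tau)V(\tau)$ give

$$\int\mathcal G(\tau)\,\big[a\nabla V\cdot\nabla V\big]_\tau^{\tau+s}\,dx\ \ge\ 2\big\langle(P-\tfrac12kV)\,(V(\tau+s)-V(\tau))\big\rangle.$$

Dividing by $s>0$ and by $s<0$ yields the required identity in the sense of distributions.

Now put

$$H=\langle V^2\rangle,\qquad D=\langle a\nabla V\cdot\nabla V\rangle,\qquad\tilde D=D+\tfrac12\langle kV^2\rangle=\langle VP\rangle,$$

$$N=\tau\tilde D/H,\qquad R=\langle|x|(\tau|\nabla V|^2+V^2)\rangle.$$

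Integrating the divergences of $xV^2\mathcal G$ and $x|x|V^2\mathcal G$ gives

$$\langle|x|^2V^2\rangle\le C\tau(\tau D+H),\qquad\langle|x|^3V^2\rangle\le C\tau R.\tag{3.4}$$

Hence $\tau|\tilde D-D|\le CR\le Cr_0(\tau D+H)$, with $C$ independent of $r_0$. We fix $r_0$ so small that $M=N+1$ satisfies $\tau D+H\le2MH$. In particular $M\ge\frac12$ and $|N|\le M$.

The Jacobian matrix of $b$ is $(\mathrm{Id}+O(|x|))/2\tau$. Using (3.3) with $\phi=ZV+\frac12kV=P+g$, and then (3.4), we obtain

$$\begin{aligned}H'&=2\langle V(P+g)\rangle+\langle eV^2\rangle,\\ D'&=2\langle(P-\tfrac12kV)(P+g)\rangle-D/\tau+O(R/\tau^2),\\ \tfrac12\langle kV^2\rangle'&=\langle kV(P+g)\rangle+O(R/\tau^2).\end{aligned}$$

Thus $(\tau\tilde D)'=2\tau\langle P(P+g)\rangle+O(R/\tau)$. The Cauchy–Schwarz inequality for $V$ and $P+g/2$ gives

$$H\langle P(P+g)\rangle-\langle VP\rangle\langle V(P+g)\rangle\ge-\tfrac14H\langle g^2\rangle.$$

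Therefore

$$\tau N'\ge-\frac CH\Big(\tau^2\langle g^2\rangle+R+M\langle|x|V^2\rangle\Big).\tag{3.5}$$

Let $l=\log(\tau^{-n/2-1}/H)$ and $\omega=2\sqrt{\tau l}$. By (c) and continuity, for every $\varepsilon>0$ we have $H\ge c_\varepsilon\tau^{-n/2}e^{-\varepsilon^2/4\tau}$ for small $\tau$. Hence $\omega\to0$ as $\tau\to0$. Since $H$ is bounded, we also have $\omega\ge\sqrt\tau$ for small $\tau$.

For $|x|\ge\omega$ we have $\mathcal G\le\tau H$. Splitting the integrals at $|x|=\omega<r_0$ gives

$$R\le C\omega MH,\qquad\langle|x|V^2\rangle\le C\omega H,\qquad\tau\langle g^2\rangle\le CMH.$$

Together with (3.5) and the formula for $H'$, this yields

$$\tau M'\ge-C\omega M,\qquad|\tau H'/H-2N|\le C\omega M.\tag{3.6}$$

For small $\tau$ we have $C\omega\le\frac12$, so $M\le C\tau^{-1/2}$. The second inequality then gives $l\le C\tau^{-1/2}$, that is, $\omega\le C\tau^{1/4}$. Returning to (3.6), we find that $Me^{C\tau^{1/4}}$ is nondecreasing. Hence $M$ is bounded, $\kappa=2N(0+)$ exists, and

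$$\tau H'/H\to\kappa,\qquad\tau H'/H\ge\kappa-C\tau^{1/4}.\tag{3.7}$$

*Step 3: The blow-up is a unique polynomial.* Put $v_r(x,t)=V(rx,-r^2t)/H(r^2)^{1/2}$. By (3.7), $H(r^2\tau)/H(r^2)\to\tau^\kappa$ locally uniformly in $\tau>0$. By (3.2), a subsequence of $v_r$ converges on compact subsets of $\{x_n\ge0,\ t<0\}$, in $L^2$ uniformly in time, to a function $p$. The first inequality of (3.4) prevents loss of mass at infinity, so

$$\langle p(\cdot,-\tau)^2\rangle=\tau^\kappa.$$

The rescaled fluxes are locally bounded in $L^2$ by (3.2). By (b), they tend to zero locally in $L^1$. Thus the even extension of $p$ solves the heat equation for $t<0$, and $p\ge0$ on $\{x_n=0\}$.

Let $\pi$ be a caloric polynomial, parabolically homogeneous of degree $m$. The function $\phi_\pi=\tau^{-m}\pi(x,-\tau)\mathcal G$ is a combination of space derivatives of $\mathcal G$, so $\partial_\tau\phi_\pi=\Delta\phi_\pi$. Hence $\int_{\mathbb R^n}p(x,-\tau)\phi_\pi\,dx$ does not depend on $\tau$. It is bounded by $C\tau^{(\kappa-m)/2}$ for all $\tau>0$, so it vanishes unless $m=\kappa$. Since the Hermite polynomials are complete, $\kappa$ is an integer and $p$ is a homogeneous caloric polynomial of degree $\kappa$.

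Put $\beta=(\tau^{-\kappa}H)^{1/2}$ and $m_p=\int_{x_n>0}V\phi_p\,dx$, so that $|m_p|\le\beta$. By (3.7), $\beta e^{C\tau^{1/4}}$ is nondecreasing. Since $\phi_p$ is even in $x_n$ and nonnegative on $\{x_n=0\}$,

$$m_p'=\int g\phi_p+\int(a-\mathrm{Id})\nabla V\cdot\nabla\phi_p-\int_{x_n=0}\chi\xi\phi_p\ \le\ C\tau^{-1/2}\beta.$$

Therefore $m_p(0+)$ exists and $m_p(\tau)\le m_p(0+)+C\sqrt\tau\,\beta(\tau)$. Along the sequence which defines $p$ we have $m_p/\beta\to1$. This excludes $\beta(0+)=0$, and shows that $m_p(0+)=\beta(0+)>0$.

Any other blow-up then has norm $1$ and scalar product $1$ with $p$ at $\tau=1$, so it equals $p$. By (a), $H\to0$, whence $\kappa\ge1$.

We return to the coordinates of Step 1. We have shown that

$$r^{-\kappa}v(x_0+rx,t_0+r^2t)\to p_{X_0}\quad\text{in }L^2_{loc}(\{x_n\ge0,\ t<0\}).\tag{3.8}$$

Here $p_{X_0}\ne0$ is a homogeneous polynomial of degree $\kappa\ge1$, even in $x_n$, which solves $\partial_tp=\operatorname{div}(a(x_0)\nabla p)$.

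*Step 4: Covering.* Let $\mathcal S_{\kappa,j}$ be the set of points $X\in\mathcal S$ of degree $\kappa$ such that

$$\int_{t-2r^2}^{t-r^2}\int_{B_r^+(x)}v^2\le jr^{2\kappa+n+2}\quad\text{for }r<1/j.\tag{3.9}$$

By (3.8), these sets cover $\mathcal S$. Let $X_i\to X_0$ in $\mathcal S_{\kappa,j}$, with $t_i\le t_0$ and $r_i=\|X_i-X_0\|>0$. Suppose that

$$\big((x_i-x_0)/r_i,\ (t_i-t_0)/r_i^2\big)\to Y=(\eta,s).$$

By (3.8), the polynomial $p=p_{X_0}$ satisfies (3.9) at $Y$ for every $r>0$. Thus $p(Y+\cdot)$ has no terms of degree less than $\kappa$, and so it equals $p$. It follows that $\eta\cdot\nabla p+s\,\partial_tp=0$. The two terms have different degrees, so both vanish.

If $p$ depends on $x'=(x_1,\dots,x_{n-1})$, all such $\eta$ lie in a fixed hyperplane of $\mathbb R^{n-1}$. If it does not, then $\partial_tp\ne0$, since otherwise $p$ would be an even affine function of $x_n$. In that case $s=0$.

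Consequently, one of the following two inequalities holds for all $X\in\mathcal S_{\kappa,j}$ close to $X_0$ with $t\le t_0$:

$$|\mathbf e\cdot(x-x_0)|\le\tfrac12\|X-X_0\|,\qquad|t-t_0|^{1/2}\le\tfrac12\|X-X_0\|.$$

Here $\mathbf e$ is taken from a countable dense set of unit vectors of $\mathbb R^{n-1}$.

We can therefore split $\mathcal S_{\kappa,j}$ into countably many bounded pieces, on each of which one fixed inequality holds for all pairs of points (take the later point as $X_0$). In the first case, the piece is a Lipschitz image of a bounded subset of $\mathbb R^{n-2}\times\mathbb R$, which has finite $n$-dimensional parabolic measure. In the second, it is a Lipschitz image of a bounded subset of $\mathbb R^{n-1}$. Hence $\mathcal S$ is small. ∎

## 4. Optimal Control of the Signorini Problem

### 4.1. The biactive set and the barrier

We assume (A1)–(A6) and fix a feasible pair $(\bar y,\bar u)$ with slackness variable $\bar\xi$. Put

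$$c=f'_y(\cdot,\bar y),\qquad\Lambda=\{X\in\Sigma\mid\bar y(X)=0\}.$$

For $h\in L^\infty(\Sigma)$, let $(y^h,\xi^h)$ solve (1.1) with control $\bar u+h$ and with $f$ replaced by $f(\cdot,\bar y)+c(y-\bar y)$. For $0<\rho\le1$, the quotients

$$z_h^\rho=(y^{\rho h}-\bar y)/\rho,\qquad\eta_h^\rho=(\xi^{\rho h}-\bar\xi)/\rho$$

satisfy

$$\partial_tz+Az+cz=0,\qquad\partial_Az=h+\eta,\qquad\eta z\le0,\qquad z(0)=0.\tag{4.1}$$

**Lemma 4.1.** *The functions $z_h^\rho$ are bounded in $C(\overline Q)\cap L^2(0,T;H^1(\Omega))$. As $\rho\downarrow0$ they decrease at every point of $\overline Q$ to an upper semicontinuous function $z_h$, and the convergence is uniform on $\mathcal D$. Moreover,*

$$\|S(\bar u+\rho h)-\bar y-\rho z_h^\rho\|_\infty=o(\rho),$$

$$z_h=0\ \text{ a.e. on }\{\bar\xi>0\},\qquad0\le z_h\le\|h\|_\infty z_1\ \text{ on }\Lambda.$$

*Proof.* The bounds follow from (3.1) and (4.1). Monotonicity in $\rho$ follows from convexity, and uniform convergence on $\mathcal D$ from interior regularity. The state $S(\bar u+\rho h)$ solves the affine problem with an additional source which is $o(\rho)$ in $L^\infty(Q)$. This gives the expansion.

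By (3.1), $\xi^{\rho h}\to\bar\xi$ a.e. along a sequence. Along this sequence, $y^{\rho h}$ eventually vanishes at almost every point of $\{\bar\xi>0\}$. The last assertion follows from $y^{\rho h}\ge0$ on $\Sigma$ and from order preservation. ∎

We define the *biactive set* as the set of contact points which can be released at first order:

$$\mathcal B=\{X\in\Lambda\mid z_1(X)>0\}.$$

Every $z_h$ vanishes on $\Lambda\setminus\mathcal B$.

**Lemma 4.2.** *The set $\{\bar\xi>0\}$ has density zero at every point of $\mathcal B$.*

*Proof.* Let $m=z_1(X_0)>0$ and $0<\varepsilon<m$. For small $r$, and then for small $\rho$, upper semicontinuity and compactness give $z_1^\rho<m+\varepsilon$ on $Q_{4r}^-(X_0)$. We may also assume that $\mathcal N1$ oscillates by less than $\varepsilon$ there. Since $z_1^\rho\ge0$, (4.1) and (L3) show that

$$V=m+2\varepsilon-z_1^\rho+\mathcal N1-\mathcal N1(X_0)$$

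is a supersolution of the homogeneous Neumann problem for $\partial_t+A$. On this cylinder $0\le V\le4m$, and $V(X_0)\le2\varepsilon$.

By the weak Harnack inequality, the mean of $V$ over $Q_{2r}^-\cap\{t<t_0-\delta r^2\}$ is at most $C_\delta\varepsilon$. Hence the mean of $V^2$ over $Q_{2r}^-$ is at most $C(C_\delta\varepsilon+\delta)$. Caccioppoli's inequality gives $\int_{Q_{2r}^-}|\nabla V|^2\le Cr^n$. The multiplicative trace inequality now yields

$$\int_{\Sigma\cap Q_r^-}V^2\le Cr^{n+1}(C_\delta\varepsilon+\delta)^{1/2}.$$

On $\{\bar\xi>0\}$, the limit of $V$ as $\rho\to0$ is at least $m$ almost everywhere. We conclude by letting $\rho$, $r$, $\varepsilon$ and $\delta$ tend to zero, in this order. ∎

We next construct a barrier for $\Lambda$. For $\varepsilon,\ell>0$, let $w_{\varepsilon\ell}$ solve

$$-\partial_tw+Aw+cw=1,\qquad\partial_Aw+\ell1_{\{\bar y<\varepsilon\}}w=0,\qquad w(T)=1.$$

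These functions are continuous and are bounded in $L^2(0,T;H^1(\Omega))$. They are nonincreasing in $\varepsilon$ and in $\ell$, and $c_0d\le w_{\varepsilon\ell}\le1+T$ for a fixed $c_0>0$. We set, pointwise on $\overline Q$,

$$w_\varepsilon=\inf_\ell w_{\varepsilon\ell},\qquad w=\sup_\varepsilon w_\varepsilon.$$

We have $w_\varepsilon=0$ on $\Sigma\cap\{\bar y<\varepsilon\}$. To see this, take a smooth $\chi\ge0$ which vanishes at a given point of this set and equals $1$ outside a small neighborhood of it. Comparison gives $w_{\varepsilon\ell}\le(1+T)\chi+Kd+K'/\ell$, with $K,K'$ independent of $\ell$. In particular, $w=0$ on $\Lambda$.

**Lemma 4.3.** *For every $h\in L^\infty(\Sigma)$, we have $\rho^{-1}\int_\Sigma w\,\xi^{\rho h}\to0$ as $\rho\to0$.*

*Proof.* Put $\mathcal I(z)=\int_Qz+\int_\Omega z(T)$. The nonnegative measures $\ell1_{\{\bar y<\varepsilon\}}w_{\varepsilon\ell}\,\sigma$ have mass at most $\mathcal I(1)$. Take weak* limits $m_\varepsilon$ as $\ell\to\infty$, and then $m$ as $\varepsilon\to0$, along subsequences. Green's formula gives

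$$\mathcal I(z_h^\rho)=\int_\Sigma w_\varepsilon(h+\eta_h^\rho)+\int z_h^\rho\,dm_\varepsilon=\int_\Sigma w(h+\eta_h^\rho)+\int z_h^\rho\,dm.$$

For fixed $\varepsilon$ and small $\rho$, the function $\eta_h^\rho$ vanishes outside $\{\bar y<\varepsilon\}$. Thus $\mathcal I(z_h)=\int_\Sigma w_\varepsilon h+\int z_h\,dm_\varepsilon$. Since $z_h$ is bounded and upper semicontinuous, letting $\varepsilon\to0$ gives

$$\mathcal I(z_h)\le\int_\Sigma wh+\int z_h\,dm.$$

The second Green identity therefore shows that $\lim_{\rho\to0}\int_\Sigma w\eta_h^\rho\le0$. Finally, $w\eta_h^\rho=w\xi^{\rho h}/\rho\ge0$. ∎

### 4.2. Pontryagin principle

Let $\Theta$ be the normal cone to $\mathcal C$ at $\Phi(\bar y)$:

$$\Theta=\{\theta\in\mathcal M(\mathcal D)\mid\langle\theta,z-\Phi(\bar y)\rangle\le0\ \text{ for all }z\in\mathcal C\}.$$

For $\theta\in\Theta$ define the measure $\zeta_\theta$ by

$$\langle\zeta_\theta,z\rangle=\int_QF'_y(\cdot,\bar y)z+\int_\Omega L'_y(\cdot,\bar y(T))z(T)+\langle\Phi'(\bar y)^*\theta,z\rangle.$$

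**Theorem 4.1.** [Strong Pontryagin principle] *Assume (A1)–(A6). Let $(\bar y,\bar u)$ be a calm solution of $(\mathcal P)$ at which (H1) or (H2) holds. Then there exist $\theta\in\Theta$, $\lambda\ge0$, a finite measure $\mu$ concentrated on $\Lambda$, and an adjoint state $q$, bounded near $\Sigma$, such that*

$$-\partial_tq+Aq+cq=\zeta_\theta|_Q,\qquad\partial_Aq=\mu,\qquad q(T)=\zeta_\theta|_{\Omega\times\{T\}},\tag{4.2a}$$

$$G(X,\bar u(X))+q(X)\bar u(X)=\min_{u\in K_U(X)}\{G(X,u)+q(X)u\}\quad\text{a.e. on }\Sigma,\tag{4.2b}$$

$$q\,\bar\xi=0\quad\text{a.e. on }\Sigma,\tag{4.2c}$$

$$q+\lambda w\ge0\quad\text{a.e. on }\Sigma,\tag{4.2d}$$

$$\mu\le0\quad\text{on }\mathcal B.\tag{4.2e}$$

*Equation (4.2a) means (2.2) with $\zeta=\zeta_\theta+\mu$.*

*Remark 4.1.* Condition (4.2d) is the inequality $q+\lambda\bar y\ge0$ of [4], with the barrier in place of the state. It implies $q\ge0$ a.e. on $\Lambda$, and it remains informative on parts of $\Lambda$ of measure zero.

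To state the converse, let $\mathcal R$ be the convex hull of the pairs

$$\Big(u-\bar u,\ \int_\Sigma\big(G(\cdot,u)-G(\cdot,\bar u)\big)\Big),\qquad u\in U_{ad}.$$

Put $\Theta_r=\{\theta\in\Theta\mid\|\theta\|\le r\}$. We call $(\bar y,\bar u)$ *first order optimal* if, for some $r\ge0$,

$$\max_{\theta\in\Theta_r}\langle\zeta_\theta,z_h\rangle+\delta\ge0\quad\text{for all }(h,\delta)\in\mathcal R.\tag{4.3}$$

As Step 1 below shows, the left-hand side is the derivative of the penalized cost along a diffuse perturbation.

**Theorem 4.2.** *Assume (A1)–(A6), and let $(\bar y,\bar u)$ be feasible.*

*(i) If (4.2) has a solution, then the pair is first order optimal, and*

$$\langle\zeta_\theta,z_h\rangle\ge\int_\Sigma qh\quad\text{for all }h\in L^\infty(\Sigma).\tag{4.4}$$

*(ii) If the pair is first order optimal and (H1) or (H2) holds, then (4.2) has a solution as in Theorem 4.1.*

### 4.3. Proof of Theorems 4.1–4.2

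We begin with Theorem 4.2(i). By (2.2), (4.1), (4.2c) and (4.2d),

$$\langle\zeta_\theta,z_h^\rho\rangle=\int_\Sigma q(h+\eta_h^\rho)-\int z_h^\rho\,d\mu\ \ge\ \int_\Sigma qh-\frac\lambda\rho\int_\Sigma w\xi^{\rho h}-\int z_h^\rho\,d\mu.$$

The term containing $w$ tends to zero by Lemma 4.3. The last integral tends to $\int_{\mathcal B}z_h\,d\mu\le0$. This proves (4.4). By (4.2b), $\int_\Sigma qh+\delta\ge0$ on $\mathcal R$, so (4.3) holds with $r=\|\theta\|$.

Step 1 below shows that a calm solution is first order optimal. Steps 2–7 prove Theorem 4.2(ii). Together they prove Theorem 4.1.

*Step 1: Diffuse perturbations.* Let $(h,\delta)\in\mathcal R$. Since $0\in\mathcal R$, the pair $(\rho h,\rho\delta)$ is a convex combination associated with finitely many admissible controls. Choose partitions of $\Sigma$ whose characteristic functions converge weakly* to the weights of this combination, and patch the controls accordingly.

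The resulting admissible controls converge weakly* to $\bar u+\rho h$. Their control costs converge to $\int_\Sigma G(\cdot,\bar u)+\rho\delta$. By (3.1) and (L1), their states converge uniformly to $S(\bar u+\rho h)$.

We insert these controls in the definition of calmness, pass to the limit, divide by $\rho$ and use Lemma 4.1. The subdifferential of $r\operatorname{dist}(\cdot,\mathcal C)$ at $\Phi(\bar y)$ is $\Theta_r$, so we obtain (4.3).

*Step 2: A nonlinear adjoint equation.* Let $\theta\in\Theta_r$, $(h,\delta)\in\mathcal R$, $0<\rho\le1$ and $\varepsilon,\ell>0$. We consider two choices of a set $E\subset\Sigma$:

$$E=\{\bar y<\varepsilon\}\quad\text{(the wide choice)},\qquad E=\{\bar\xi>0\}\quad\text{(the narrow choice)}.$$

With $q^\pm=\max(\pm q,0)$, let $q$ solve (4.2a) with

$$\mu=\mu^1-\mu^2,\qquad\mu^1=\ell1_Eq^-,\qquad\mu^2=\ell\,\xi^{\rho h}q^+.\tag{4.5}$$

To construct $q$, let $q_\theta$ be the solution of (4.2a) with $\mu=0$. It is bounded near $\Sigma$, uniformly in $\theta$, by (A5), (A6) and (L2). The difference $q-q_\theta$ must solve a backward problem with a Lipschitz monotone boundary condition. It exists by (L1), and the maximum principle gives $|q-q_\theta|\le\|q_\theta\|_{L^\infty(\Sigma)}$.

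Fix a thin collar $\Omega'=\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)<d_0\}$ such that $Q'=\Omega'\times]0,T[$ is at positive distance from $\mathcal D$. The constants below are independent of $\theta,h,\rho,\varepsilon,\ell$ and $E$. Since $q\mu\le0$, Caccioppoli's inequality gives

$$\|q\|_{L^\infty(Q')}+\|\nabla q\|_{L^2(Q')}\le C.\tag{4.6}$$

By Kato's inequality we have, weakly in $Q'\cup\Sigma$,

$$(-\partial_t+A+c)q^\pm\le C1_{\{\pm q>0\}},\qquad\partial_Aq^-\le-\mu^1,\qquad\partial_Aq^+\le-\mu^2.\tag{4.7}$$

Testing with a spatial cutoff of width $\varrho\le d_0$, we get for $t_1<t_2$

$$\int_{t_1}^{t_2}\!\!\int_\Gamma(\mu^1+\mu^2)\le C\big(\varrho+(t_2-t_1)^{1/2}\varrho^{-1/2}\big).\tag{4.8}$$

In particular, $\mu^1$ and $\mu^2$ are bounded in $L^1(\Sigma)$. For the wide choice, comparison in $Q'$ and the bound $w_{\varepsilon\ell}\ge c_0d$ give a constant $\lambda$ such that

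$$q^-\le\lambda w_{\varepsilon\ell}\quad\text{in }Q'\text{ and on }\Sigma.\tag{4.9}$$

The form of (4.5) yields a mean value inequality. Green's formula gives

$$\rho\langle\zeta_\theta,z_h^\rho\rangle=\rho\int_\Sigma qh+\int_\Sigma q(\xi^{\rho h}-\bar\xi)+\int_\Sigma(\mu^2-\mu^1)(y^{\rho h}-\bar y).$$

The second integral is at most $\int_\Sigma(q^+\xi^{\rho h}+q^-\bar\xi)\le C/\ell$. In the third, $\mu^2y^{\rho h}=0$ and both states are nonnegative, so it is at most $\int_\Sigma\mu^1\bar y\le C\varepsilon$. From now on we take $\varepsilon=\rho^2$ and $\ell\ge\rho^{-2}$. Then

$$\langle\zeta_\theta,z_h^\rho\rangle\le\int_\Sigma qh+C\rho.\tag{4.10}$$

*Step 3: One adjoint state for finitely many controls.* Let $(u_i)$ be dense in $U_{ad}$ for the $L^1$ norm, and let $(h_i,\delta_i)$ be the corresponding elements of $\mathcal R$. Fix $k$. For $s$ in the unit simplex of $\mathbb R^k$, put $(h_s,\delta_s)=\sum_is_i(h_i,\delta_i)$.

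By (3.1), the maps $s\mapsto z_{h_s}^\rho\in C(\overline Q)$ are Lipschitz, uniformly in $\rho$. By (4.3) and Lemma 4.1, there is therefore $\rho=\rho_k\le1/k$ such that

$$\max_{\theta\in\Theta_r}\langle\zeta_\theta,z_{h_s}^\rho\rangle+\delta_s>-1/k\quad\text{for all }s.$$

A finite partition of unity gives a norm continuous map $s\mapsto\theta_s\in\Theta_r$ with $\langle\zeta_{\theta_s},z_{h_s}^\rho\rangle+\delta_s>-1/k$. Choose $\ell=\ell_k\ge\rho^{-2}$ so that $w_{\varepsilon\ell}-w_\varepsilon$ has norm at most $1/k$ in $L^1(Q)$ and in $L^1(\Sigma)$.

Let $q_s$ be the function of Step 2 for $(\theta_s,h_s)$. The coefficient $\xi^{\rho h_s}$ is bounded and, by (3.1), continuous in $s$ with values in $L^2(\Sigma)$. The energy estimate for monotone boundary conditions then shows that $s\mapsto q_s\in L^2(\Sigma)$ is continuous.

The functions $\phi_i(s)=\int_\Sigma q_sh_i+\delta_i$ are thus continuous, and (4.10) gives

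$$\sum_is_i\phi_i(s)\ge-C/k\quad\text{for all }s.$$

By Brouwer's theorem, some $s^*$ equals the projection of $s^*-\phi(s^*)$ onto the simplex. This means that $\sum_is_i^*\phi_i(s^*)=\min_i\phi_i(s^*)$. Writing $q_k=q_{s^*}$, we obtain

$$\int_\Sigma q_kh_i+\delta_i\ge-C/k\qquad(i\le k).\tag{4.11}$$

We denote by $\theta_k,\xi_k,\mu_k^1,\mu_k^2$ the other objects associated with $s^*$.

*Step 4: Passage to the limit.* Along a subsequence, $\theta_k\to\theta$ and $\mu_k^j\to\mu^j$ weakly*, and $q_k$ converges weakly to the solution $q$ of (4.2a) with $\mu=\mu^1-\mu^2$. By (4.6), interior regularity and the multiplicative trace inequality, we may assume that $q_k\to q$ in $L^2$ and almost everywhere, both in $Q'$ and on $\Sigma$.

The functions $\mu_k^j$ vanish where $\bar y>C\rho_k$. By (4.8), their limits do not charge $\Gamma\times\{0,T\}$. Hence $\mu^1$ and $\mu^2$ are concentrated on $\Lambda$.

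Since $\xi_k\to\bar\xi$ in $L^1(\Sigma)$ and $\int_\Sigma(q_k^+\xi_k+q_k^-\bar\xi)\le C/\ell_k$, we get (4.2c). By (4.11) and density, $\bar u$ minimizes $\int_\Sigma(G(\cdot,u)+qu)$ over $U_{ad}$. Measurable selection gives (4.2b).

For the wide choice, (4.9) gives

$$q^-\le\lambda w\quad\text{a.e. in }Q'\text{ and on }\Sigma.\tag{4.12}$$

Finally, (4.7) passes to the limit. Thus $|q|$ is a subsolution of the backward Neumann problem in $Q'$, with a bounded source. Moreover, if we put

$$\mathcal E(v,\phi)=\int\big(v\,\partial_t\phi+a\nabla v\cdot\nabla\phi\big)\,dx\,dt,$$

then for every Lipschitz $\phi\ge0$ with compact support in $Q'\cup\Sigma$,

$$\int\phi\,d\mu^1\le-\mathcal E(q^-,\phi)+C\int_{Q'\cap\{q\le0\}}\phi.\tag{4.13}$$

The same inequality holds for $(q_k,\mu_k^1)$.

*Step 5: The measure $\mu^1$ has finite energy.* Let

$$\mathcal V=L^2(\mathbb R;H^1(\Omega))\cap H^{1/2}(\mathbb R;L^2(\Omega)).$$

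The form $\mathcal E$ extends to a bounded form on $\mathcal V\times\mathcal V$. With the Gagliardo norm in time, the maps $v\mapsto v^\pm$ and $v\mapsto|v|$ are continuous on $\mathcal V$ and do not increase the norm.

For $v\in H^1(\Omega)$ we have

$$\|v\|_{L^2}^2\le C\|v\|_{H^1}\|v\|_{H^{-1}}.\tag{4.14}$$

Indeed, cutting off a boundary layer of width $\varrho$ gives

$$\|v\|_{L^2}^2\le C\varrho\|v\|_{L^2}\|v\|_{H^1}+C\|v\|_{H^{-1}}\big(\|v\|_{H^1}+\varrho^{-1}\|v\|_{L^2}\big),$$

and we take for $\varrho$ a small multiple of $\|v\|_{L^2}/\|v\|_{H^1}$. By Fourier transformation in time, (4.14) shows that $L^2(\mathbb R;H^1(\Omega))\cap H^1(\mathbb R;H^{-1}(\Omega))$ embeds in $\mathcal V$.

The $H^{-1}$ norm of a time derivative is controlled by the equation in the interior, whatever the boundary flux. This is where we use that the inequality is posed on the boundary.

Fix smooth cutoffs $\chi,\chi_1\ge0$ with compact support in $Q'\cup\Sigma$, with $\chi_1=1$ near the support of $\chi$. The families $\chi_1q_k$, $\chi_1w_{\varepsilon\ell}$ and $\chi_1z_1^\rho$ are then bounded in $\mathcal V$. By (4.13), applied to $\chi|\phi|$, the maps

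$$\mathcal T\phi=\int\chi\phi\,d\mu^1,\qquad\mathcal T_k\phi=\int_\Sigma\chi\phi\,\mu_k^1$$

extend from smooth functions to uniformly bounded positive functionals on $\mathcal V$. In particular, $\mathcal T_k\to\mathcal T$ weakly.

By mollification, the integral formulas hold for continuous $\phi\in\mathcal V$. They also pass to pointwise limits of sequences which are bounded uniformly and in $\mathcal V$. Hence they hold for $\phi=\chi_1w$ and $\phi=\chi_1z_1$.

We claim that *$\mu^1$ does not charge small sets.* It suffices to consider a compact set $K\subset\Sigma$ of finite $n$-dimensional measure. Cover it by finitely many parabolic balls of radii $r_i\le\varrho$, with $\sum r_i^n\le C$. Take rescaled bump functions $\phi_i$ equal to $1$ on these balls, so that $\|\phi_i\|_{\mathcal V}^2\le Cr_i^n$. Then $\phi=\max_i\phi_i$ satisfies

$$\|\phi\|_{\mathcal V}^2\le\sum_i\|\phi_i\|_{\mathcal V}^2\le C,\qquad\|\phi\|_{L^2}^2\le C\varrho^2.$$

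Thus $\phi\to0$ weakly in $\mathcal V$ as $\varrho\to0$, and $\int_K\chi\,d\mu^1\le\mathcal T\phi\to0$. Since $\chi$ is arbitrary, the claim follows.

*Step 6: Conclusion under (H1).* We use the wide choice. Then (4.2a)–(4.2d) hold, and it remains to prove that $\mu^1(\mathcal B)=0$.

We first show that

$$\mathcal T(\chi_1|q|)=0.\tag{4.15}$$

By (4.12), and because $w=0$ on $\Lambda$,

$$0\le\mathcal T(\chi_1q^-)\le\lambda\int\chi w\,d\mu^1=0.$$

For the positive part, take smooth $v_j\to\chi_1q$ in $\mathcal V$. We have $\mathcal E(v_j^-,\chi v_j^+)=0$, since the integrand vanishes almost everywhere. Hence $\mathcal E(\chi_1q^-,\chi v_j^+)\to0$. Also, $\int_{\{q\le0\}}\chi v_j^+\to0$. Using $\phi=\chi v_j^+$ in (4.13), we get $\mathcal T(\chi_1q^+)=0$. This proves (4.15).

Extend $\chi_1|q|$ across $\Gamma$ by reflection. Convolve it with a nonnegative parabolic mollifier of radius $\varrho$, whose profile is positive near the origin. The mollified functions converge to $\chi_1|q|$ in $\mathcal V$, so their integrals against $\chi\mu^1$ tend to zero by (4.15). Fatou's lemma gives

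$$\liminf_{\varrho\to0}\ \varrho^{-n-2}\int_{Q\cap\{\|X'-X\|<\varrho\}}|q(X')|\,dX'=0\quad\text{for }\mu^1\text{-a.e. }X.$$

Since $|q|$ is a subsolution with a bounded source, the $L^1$–$L^\infty$ estimate shows that $|q|\le\alpha/2$ in a full neighborhood of each such $X$. The same bound holds for the trace. In this neighborhood, (4.2b) and (H1)(i) give

$$\alpha|\bar u-u_o|\le G(\cdot,\bar u)-G(\cdot,u_o)\le q\,(u_o-\bar u)\le\tfrac\alpha2|\bar u-u_o|,$$

so $\bar u=u_o$ there. Let $\mathcal O$ be the largest open subset of $\Sigma$ on which $\bar u=u_o$ almost everywhere. We have proved that

$$\mu^1(\Sigma\setminus\mathcal O)=0.$$

On $\mathcal U_i\setminus(\Sigma\setminus\mathcal O)$, the function $v=\bar y-\psi_i$ satisfies the hypotheses of Theorem 3.2, with $\xi=\bar\xi$. By Lemma 4.2, every point of $\mathcal B\cap\mathcal O\cap\mathcal U_i$ which is not flat satisfies (a), (b) and (c). Together with (H1)(iii), this shows that $\mathcal B\cap\mathcal O$ is small. By Step 5, $\mu^1(\mathcal B\cap\mathcal O)=0$. Hence $\mu=-\mu^2\le0$ on $\mathcal B$, which is (4.2e).

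*Step 7: Conclusion under (H2).* Let $q$ come from the wide choice, and $(\hat\theta,\hat q,\hat\mu)$ from the narrow choice. For the latter, $\hat\mu_k^1$ vanishes outside $\{\bar\xi>0\}$, where $z_1=0$ almost everywhere. By Step 5,

$$\int\chi z_1\,d\hat\mu^1=\lim_k\int_\Sigma\chi z_1\hat\mu_k^1=0.$$

Thus $\hat\mu^1(\mathcal B)=0$, and $\hat\mu$ satisfies (4.2e). It remains to prove (4.2d) for $\hat q$.

Both $q$ and $\hat q$ satisfy (4.2b) with the same control $\bar u$. Consider a point where $\hat q<0$. Then $\bar u\ne u_a$, because $G'_u(\cdot,u_a)+\hat q<0$. If $u_a<\bar u<u_b$, then $q=-G'_u(\cdot,\bar u)=\hat q$. If $\bar u=u_b$, then $q\le-\alpha$. In all cases, by (4.12),

$$\hat q^-\le\max\big(1,\|\hat q\|_{L^\infty(\Sigma)}/\alpha\big)\,q^-\le\hat\lambda w\quad\text{a.e. on }\Sigma$$

for some $\hat\lambda$. The proof is complete. ∎

## 5. Examples

### 5.1. Relay controls and fuel costs

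Let $f(\cdot,0)=0$, and suppose that there is no state constraint. Consider either of the following situations:

- $K_U$ is a finite set containing $0$, and $G=G(u)$ satisfies $G(u)>G(0)$ for the other elements of $K_U$.
- $K_U(X)$ is any set as in (A4) containing $0$, and $G=\alpha|u|+\gamma u^2$ with $\alpha>0$, $\gamma\ge0$.

By Remark 2.2, every optimal pair satisfies (4.2) with $\theta=0$, provided that $\bar y(t)\equiv0$ for at most countably many $t$. Controls acting on only a measurable part of $\Sigma$ are included, by taking $K_U=\{0\}$ elsewhere.

The extreme case $K_U=\{u_o\}$ also has content. Assume (H1)(ii)–(iii), and apply (4.4) to $F=\pm jy$ with $j\in L^\infty(Q)$. The two inequalities force $h\mapsto\int_Qjz_h$ to be linear. Thus $S:L^\infty(\Sigma)\to L^2(Q)$ is Gâteaux differentiable at $u_o$.

### 5.2. Quadratic cost

Let $G=u^2/2$ and $K_U=[u_a,u_b]$ with constant bounds. If $u_a\le0<u_b$, then (H2) holds and every calm solution satisfies (4.2).

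If $0\notin[u_a,u_b]$, then (H1)(i) holds, where $u_o$ is the bound nearest to $0$ and $\alpha=|u_o|$. For analytic data, every calm solution with a small flat set then satisfies (4.2).

### 5.3. The flatness condition cannot be removed

Take $f=0$, $y_o=0$, $K_U=\{-1,0,1\}$ and

$$J=T\int_\Sigma|u|-\int_Qy.$$

We have $S(u)\le\mathcal Nu^+$ and $\int_Q\mathcal Nu^+=\int_\Sigma(T-t)u^+$. Hence $\bar u=0$, $\bar y=0$ is optimal. Here $w=0$ on $\Sigma$ and $z_1=\mathcal N1$. If (4.2) held, then (4.4) would give $-\int_Q\mathcal N1\ge\int_\Sigma q\ge0$, which is false.

The same argument applies with $K_U=[-1,0]$ and $G=u^2/2$. So one cannot allow $\alpha=0$ in (H2).

### 5.4. The interior obstacle problem behaves differently

Let $\Omega=B_2$ and $\bar y(x)=(|x|^2-1)^2(4-|x|^2)$. Consider

$$\partial_ty-\Delta y+\Delta\bar y+\partial\varphi(y)\ni u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=\bar y,$$

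with $u\in\{-1,0,1\}$ and $J=\int_Q(T|u|-y)$. Comparison with the linear heat equation shows, as above, that $(\bar y,0)$ is optimal. The data are analytic, the control cost has a sharp minimum, and the state vanishes on no open set.

The contact set $\{|x|=1\}\times]0,T[$ is entirely biactive. A strong multiplier would therefore satisfy $-\partial_tq-\Delta q=-1+\mu$ with $\mu\le0$, and with zero lateral and terminal values. Then $q$ would be bounded above by a negative constant near each contact point. This contradicts $q+\lambda w\ge0$, since the corresponding barrier vanishes continuously on the contact set.

Here the biactive set has codimension one in space-time, whereas Theorem 3.2 gives codimension two.

## 6. Conclusion

Under (H1) or (H2), calm solutions of the boundary control problem satisfy a qualified Pontryagin principle with both sign conditions, and this principle contains all first order information. Compared with the system of [4], the barrier replaces the state in the lower bound for $q$, and the sign of $\mu$ is asserted on the biactive set. Under (H1), the minimum condition itself makes the control regular near the points where regularity is needed.

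We have not treated unbounded controls, state constraints reaching $\Sigma$, or problems which are not calm. For the quadratic cost with upper bound $u_b=0$, Section 5.3 gives a flat counterexample, and we do not know whether there is one without flat points.
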